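# The memory of an internal regret-free strategy

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A decision maker receives noisy signals about a sequence of states that is fixed in advance. She wants small regret on every mixed action that she plays infinitely often, however rarely. Lehrer and Solan showed that this can be achieved for every response correspondence. We determine the memory it takes when the strategy is a randomized automaton without a clock. For every response correspondence and every accuracy $\varepsilon>0$, $O(\log T)$ memory states suffice in the first $T$ stages. This order is necessary, for all small $\varepsilon$, whenever the correspondence has a closed graph and two of its values are disjoint. The requirement is then $\log_2\log T+O(1)$ bits, whatever the monitoring structure. If instead the regret of a mixed action is weighted by its frequency, a worst-case decision maker can do with memory that grows arbitrarily slowly.

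*Journal of Economic Literature* classification numbers: C72, C73, D81, D83

**Keywords:** internal no regret, imperfect monitoring, automata, memory, response correspondence.

## 1 Introduction

A decision maker (DM) chooses an action at every stage without knowing the state of nature. She then receives a signal whose distribution depends on the action and on the state. She has no prior over the sequence of states, and she judges her choices in hindsight. We ask how much she must remember in order not to regret them.

Hannan (1957) showed that a DM who observes the states can do asymptotically as well as the best constant action. Internal no regret (Foster and Vohra, 1997; Hart and Mas-Colell, 2000) applies this test separately to the stages in which each action was played. Rustichini (1999) extended Hannan's theorem to imperfect monitoring. Lehrer and Solan (2014) did the same for internal regret, and allowed the DM's attitude to uncertainty to be any *response correspondence*.

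The criterion of Lehrer and Solan divides the regret of a mixed action by the number of times that *this mixed action* was played. Perchet (2009, 2011), following an earlier version of their paper, divides it by the total number of stages. To see the difference, think of a physician who has abandoned a treatment. She must be ready to resume it if the illnesses of her patients change. Under the second criterion she may resume it by mistake again and again, provided that her mistakes become rare. Under the first she may not: unless she eventually stops using the treatment, it must suit, on average, the patients who received it.

The strategy of Lehrer and Solan keeps exact counts of signals, so its number of memory states grows polynomially with the number $T$ of stages. We prove that $O(\log T)$ states suffice, for every monitoring structure and every response correspondence. We also prove that this cannot be improved when two distributions over states call for incompatible responses, even if monitoring is perfect. The lower bound concerns automata that are not told the stage number. The upper bound uses the assumption, which is part of the criterion, that nature does not react to the DM.

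The logarithmic cost comes from the stronger normalization. Under the weaker one, a worst-case DM can do with any unbounded growth of memory. Lehrer and Solan (2014, Remark 9) point out that the two criteria differ, and our results show that they also differ in the resources they require.

The closest earlier result is due to Lehrer and Solan (2009). They obtain finite automata with almost no regret, in the frequency-weighted sense, by restarting an approachability strategy in blocks. This device is the first layer of our construction. The second layer is new. It decides which mixed actions may be used, and protects all the rare ones with a single counter of logarithmic size.

Our measure of memory is that of Hansen, Ibsen-Jensen and Koucký (2016) and of Hansen, Ibsen-Jensen and Neyman (2025). The latter show that $O(\log T)$ states suffice for near-optimal play in stochastic games. Like theirs, our automaton enlarges its memory through rare random transitions, an idea that goes back to Morris (1978). Taking a risky action with a probability that is exponential in a counter is familiar from absorbing games (Kohlberg, 1974).

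For the lower bound we show that a regret-free DM must detect a change at stage $t$ within $O(t)$ stages, while raising only finitely many false alarms. Hellman and Cover (1970) bounded the ability of a finite automaton to tell two distributions apart, and Leighton and Rivest (1986) used spanning trees to prove lower bounds on memory. We use spanning trees to obtain an inequality that compares two Markov chains at all time scales at once.

Section 2 contains the model and the results, and Section 3 the proofs. Appendix A constructs the second layer of the automaton. Appendix B records the martingale estimates that we use.

## 2 The Model and the Main Results

### 2.1 The Model

The sets $A$ of actions, $\Omega$ of states and $S$ of signals are finite, and $|A|\ge2$. Put $X=\Delta(A)$ and $Y=\Delta(\Omega)$. The payoff function $u:A\times\Omega\to[0,1]$ and the monitoring structure $\mathfrak s:A\times\Omega\to\Delta(S)$ are extended multilinearly. Each signal $s$ reveals the action $a(s)$ that was played. Distances are in the supremum norm unless indicated otherwise.

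The *footprint* of $y\in Y$ is the vector $\mu(y)\in[0,1]^S$ given by $\mu(y)(s)=\mathfrak s(a(s),y)(s)$. The set of footprints is denoted by $\mathcal M$. A *response correspondence* $\mathrm R$ assigns a nonempty set $\mathrm R(\mu)\subseteq X$ to each $\mu\in\mathcal M$. A mixed action is *$\varepsilon$-optimal against* $\mu$ if its distance from $\bigcup_{\|\mu'-\mu\|\le\varepsilon}\mathrm R(\mu')$ is at most $\varepsilon$.

The worst-case payoff
$$w(x,\mu):=\min\{u(x,y):\mu(y)=\mu\}$$
is continuous on $X\times\mathcal M$. Put $\mathrm R^{WC}(\mu):=\operatorname{argmax}_x w(x,\mu)$ and $v(y):=\max_x w(x,\mu(y))$.

Nature fixes a sequence of states $\vec\omega=(\omega^t)$. At stage $t$ a strategy with finite range $\widetilde X\subset X$ draws a mixed action $x^t\in\widetilde X$. An action $a^t$ is drawn from $x^t$, and the DM observes $s^t\sim\mathfrak s(a^t,\omega^t)$. Let $I_x^T=\{t\le T:x^t=x\}$, and let $\widehat\omega_x^T$ be the empirical distribution of the states over $I_x^T$.

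**Definition 1.** Let $\sigma$ be a strategy with finite range and let $\varepsilon\ge0$.

(i) $\sigma$ is *internal $\varepsilon$-regret-free w.r.t.* $\mathrm R$ if for every $\vec\omega$, almost surely, every $x$ that is played infinitely often is $\varepsilon$-optimal against $\mu(\widehat\omega_x^T)$ for all large $T$.

(ii) $\sigma$ is *internal $\varepsilon$-regret-free* if for every $\vec\omega$, almost surely, every $x$ that is played infinitely often satisfies
$$\limsup_{T\to\infty}\big(v(\widehat\omega_x^T)-u(x,\widehat\omega_x^T)\big)\le\varepsilon .$$

These are equivalent to Definitions 5 and 3 of Lehrer and Solan (2014), respectively; see their Remark 7.

### 2.2 Strategies with Little Memory

**Definition 2.** An *automaton* is a strategy with finite range that is generated by memory states $q^1,q^2,\ldots\in\{1,2,\ldots\}$ as follows.

- The state $q^1$ is drawn from a fixed distribution.
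- The distribution of $x^t$ depends only on $q^t$.
- The distribution of $q^{t+1}$ depends only on $(q^t,x^t,s^t)$.

These rules do not depend on $t$. The *memory used up to stage $T$* is $Q_T:=\max_{t\le T}q^t$.

Every strategy with finite range is an automaton, since histories can be numbered. Storing the memory state up to stage $T$ takes $\lceil\log_2Q_T\rceil$ bits.

**Theorem 1.** *For every response correspondence $\mathrm R$ and every $\varepsilon>0$ there are a constant $C$ and an automaton that is internal $\varepsilon$-regret-free w.r.t. $\mathrm R$, such that for every $\vec\omega$:*

1. *$\mathbb E[Q_T]\le C\ln T$ for all $T\ge2$;*
2. *almost surely, $Q_T\le C\ln T$ for all large $T$.*

By Proposition 1 of Lehrer and Solan (2014), a strategy that is internal $\varepsilon$-regret-free w.r.t. $\mathrm R^{WC}$ is internal $k\varepsilon$-regret-free, where $k$ depends only on $u$ and $\mathfrak s$. Theorem 1 therefore holds also for the notion in Definition 1(ii).

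### 2.3 The Lower Bound

We treat the two parts of Definition 1 together. Fix $\varepsilon$, and associate a closed set $Y_x\subseteq Y$ with every $x\in X$. In case (i), $Y_x$ is the closure of the set of all $y$ such that $x$ is $\varepsilon$-optimal against $\mu(y)$. In case (ii), $Y_x=\{y:v(y)-u(x,y)\le\varepsilon\}$. In both cases a regret-free strategy satisfies, almost surely,
$$d(\widehat\omega_x^T,Y_x)\to0\quad\text{for every $x$ that is played infinitely often.}\tag{1}$$

**Definition 3.** A *conflict* is a triple $(y,y',\alpha)$, where $y,y'\in Y$ have full support and $\alpha\in(0,1)$, such that no set $Y_x$ contains both $y$ and a point $(1-z)y+zy'$ with $z\in[\alpha,1]$.

**Theorem 2.** *Let $(y,y',\alpha)$ be a conflict, and put*
$$\Lambda=\frac{\alpha}{1-\alpha},\qquad \Gamma=\max_{\omega}\max\Big\{\frac{y_\omega}{y'_\omega},\frac{y'_\omega}{y_\omega}\Big\},\qquad c_*=\frac1{40(\Lambda+\ln\Gamma)}.$$
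*For every automaton that is internal $\varepsilon$-regret-free in the corresponding sense, there is a distribution of $\vec\omega$ under which*
$$\mathbb P(Q_T>c_*\ln T)\ge\tfrac12\quad\text{for all large }T.$$

It follows that $\sup_{\vec\omega}\mathbb E[Q_T]\ge\frac{c_*}2\ln T$ for all large $T$. It also follows that for some fixed $\vec\omega$, with probability at least $\frac12$, we have $Q_T>c_*\ln T$ infinitely often. Thus neither estimate in Theorem 1 can be improved to $o(\log T)$. The constant $c_*$ does not depend on the range of the automaton.

**Corollary 1.** *In each of the following cases, for all sufficiently small $\varepsilon>0$, the slowest possible growth of $\sup_{\vec\omega}\mathbb E[Q_T]$ among internal $\varepsilon$-regret-free automata is of order $\log T$.*

*(a) In Definition 1(i): $\mathrm R$ has a closed graph, and $\mathrm R(\mu)\cap\mathrm R(\mu')=\emptyset$ for some $\mu,\mu'$.*

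*(b) In Definition 1(ii): the footprint $\mu(y)$ determines the payoffs $(u(a,y))_{a\in A}$, and no action is optimal in all states.*

The worst-case, best-case and maximum-entropy correspondences of Lehrer and Solan have closed graphs, by the maximum theorem. The first condition in (b) holds when the DM observes the state, and also when she observes only her own payoff. If the second condition in (b) fails, one memory state suffices.

**Example 1.** Let $A=\Omega=\{0,1\}$ and $u(a,\omega)=\mathbf 1_{\{a=\omega\}}$, with perfect monitoring. Identify a distribution with the probability it gives to $1$, and use Definition 1(ii) with $0<\varepsilon\le\frac1{100}$. Put
$$y=\tfrac12+2\varepsilon,\qquad y'=\tfrac12-\sqrt\varepsilon,\qquad\alpha=3\sqrt\varepsilon .$$
If $y\in Y_x$, then $4\varepsilon(1-x)\le\varepsilon$, so $x\ge\frac34$. Every point $(1-z)y+zy'$ with $z\ge\alpha$ is at most $\frac12-\varepsilon$, and there such an $x$ has regret at least $\frac32\varepsilon$. So this is a conflict, and $c_*$ is of order $\varepsilon^{-1/2}$. Letting $\varepsilon\to0$, we see that every internal $0$-regret-free automaton satisfies $\sup_{\vec\omega}\mathbb E[Q_T]/\ln T\to\infty$.

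### 2.4 Regret Weighted by Frequency

The weaker criterion mentioned in the introduction requires that for every $\vec\omega$ and every $x\in\widetilde X$, almost surely,
$$\limsup_{T\to\infty}\frac{|I_x^T|}{T}\big(v(\widehat\omega_x^T)-u(x,\widehat\omega_x^T)-\varepsilon\big)\le0.\tag{2}$$

**Proposition 1.** *For every $\varepsilon>0$ and every nondecreasing unbounded function $\phi$, there is an automaton that satisfies (2) and such that for every $\vec\omega$, almost surely, $Q_T\le\phi(T)$ for all large $T$.*

### 2.5 Remarks

**Remark 1** (Calibration). Let $A=\Omega$, let monitoring be perfect, and let $\mathrm R(\mu(y))=\{y\}$. Definition 1(i) then says that every forecast made infinitely often is eventually within $2\varepsilon$ of the empirical distribution over its own stages. By Corollary 1(a), for small $\varepsilon$ this form of calibration takes order $\log T$ memory states.

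**Remark 2** (What is counted). We count memory states, and not the description of the transition probabilities. The constant $C$ depends on the decision problem, on $\mathrm R$ and on $\varepsilon$. We do not determine its best value.

**Remark 3** (Clocks and reactive nature). Theorem 2 does not cover automata whose rules depend on the stage number, which can be much more powerful (Cover, 1969). Theorem 1 does not cover a nature that reacts to past play, whereas the strategy of Lehrer and Solan does (see their Remark 11). We leave both variants open.

## 3 Proofs

### 3.1 Proof of Theorem 2

#### 3.1.1 An inequality for absorbing Markov chains

We use the directed matrix-tree theorem (Tutte, 1948). Let $D$ be a finite set, and give a nonnegative weight $k(q,q')$ to each pair of distinct points $q\in D$, $q'\in D\cup\{\partial\}$. Consider the $D\times D$ matrix with off-diagonal entries $-k(q,q')$ and diagonal entries $\sum_{q'\in(D\cup\{\partial\})\setminus\{q\}}k(q,q')$. Its determinant is the sum, over all spanning trees directed towards $\partial$, of the product of the $|D|$ edge weights.

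**Lemma 1.** *Let $P$ and $P'$ be transition matrices on $D\cup\{\partial\}$, for which $\partial$ is absorbing and is reachable from every state. Assume that $\Gamma^{-1}P\le P'\le\Gamma P$ entrywise. Let $g(q)$ be the expected number of visits to $q$, including time $0$, of the $P'$-chain started at $q$. Then for every $\tau>0$ and every initial distribution, the $P$-chain $(q_n)_{n\ge0}$ satisfies*
$$\sum_{n\ge1}\sum_{q\in D}\frac{\mathbb P(q_n=q)}{n+g(q)/\tau}\le|D|\,(\tau+2\ln\Gamma).$$

*Proof.* Let $P_D$ be the restriction of $P$ to $D$. For $\lambda\in[0,\infty)^D$ put $E_\lambda=I+\operatorname{diag}\lambda$ and
$$F(\lambda)=\det(E_\lambda-P_D),\qquad G_\lambda=(E_\lambda-P_D)^{-1}=\sum_{n\ge0}(E_\lambda^{-1}P_D)^nE_\lambda^{-1}.$$
Define $F'$ and $G'_\lambda$ from $P'$ in the same way. The entries of $G_\lambda$ and $G'_\lambda$ are nonnegative and nonincreasing in $\lambda$.

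Apply the matrix-tree theorem with the weights $P(q,q')$ for $q'\in D$ and $P(q,\partial)+\lambda_q$, and likewise for $P'$. It shows that $F$ and $F'$ are positive, and that
$$|\ln F(\lambda)-\ln F'(\lambda)|\le|D|\ln\Gamma\quad\text{for all }\lambda.\tag{3}$$
By Cramer's rule, $\partial\ln F/\partial\lambda_q=G_\lambda(q,q)$, and similarly for $F'$.

Put $\lambda^*_q=\tau/g(q)$. Since $G'_\lambda(q,q)\le G'_0(q,q)=g(q)$, we have $\ln F'(\lambda^*)-\ln F'(0)\le\tau|D|$. By (3),
$$\ln F(\lambda^*)-\ln F(0)\le|D|(\tau+2\ln\Gamma).\tag{4}$$

To bound the left-hand side from below, integrate along the path $\lambda_q(z)=\min\{z,\lambda^*_q\}$. Since $\lambda(z)\le z\mathbf 1$,
$$\ln F(\lambda^*)-\ln F(0)=\sum_{q\in D}\int_0^{\lambda^*_q}G_{\lambda(z)}(q,q)\,dz\ \ge\ \sum_{q\in D}\int_0^{\lambda^*_q}G_{z\mathbf 1}(q,q)\,dz.\tag{5}$$
Now $G_{z\mathbf 1}(q',q)=\sum_{n\ge0}(1+z)^{-n-1}P^n(q',q)$. Stopping the chain at its first visit to $q$ shows that this quantity is largest when $q'=q$. Hence
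$$G_{z\mathbf 1}(q,q)\ge\sum_{n\ge1}(1+z)^{-n-1}\,\mathbb P(q_n=q).$$
Finally, for $b>0$ and $n\ge1$, Bernoulli's inequality gives
$$\int_0^b(1+z)^{-n-1}dz=\frac{1-(1+b)^{-n}}{n}\ge\frac1{n+1/b}.$$
Substitute the last two estimates in (5), with $b=\lambda_q^*$, and compare with (4). ∎

#### 3.1.2 The proof

Fix a regret-free automaton. Call $x\in\widetilde X$ an *alarm* if $y\notin Y_x$. We show that alarms cease under $y$ (Step 1) and that they come quickly under $y'$ (Step 2). We then apply Lemma 1 (Step 3).

**Step 1: False alarms cease.**

Suppose that nature draws the states independently, with $\omega^t\sim y^t$ for a fixed sequence $(y^t)$. By Fubini's theorem, (1) still holds almost surely. By Lemma 2(b) in Appendix B, almost surely every $x$ that is played infinitely often satisfies
$$\widehat\omega_x^T-\frac1{|I_x^T|}\sum_{t\in I_x^T}y^t\longrightarrow0.\tag{6}$$
Therefore, if $y^t=y$ for all large $t$, alarms are almost surely played only finitely many times.

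**Step 2: True alarms come in linear time.**

We claim that there are a finite word $\mathbf w$ over $\{y,y'\}$ and $t_0\ge|\mathbf w|$ such that the following holds for every $t\ge t_0$.

> $(*)$ Suppose that nature follows $\mathbf w$, then uses $y$ up to stage $t$, and then uses $y'$. The probability that no alarm is played in the window $\{t+1,\dots,t+\lceil\Lambda t\rceil\}$ is at most $\frac1{12}$.

Assume not, and let $\mathbf w_1$ be the empty word. Given $\mathbf w_k$, choose $t_k>|\mathbf w_k|$ for which $(*)$ fails. Let $\mathbf w_{k+1}$ consist of $\mathbf w_k$, followed by $y$ up to stage $t_k$ and by $\lceil\Lambda t_k\rceil$ copies of $y'$. These words define an infinite sequence $(y^t)$. Under it, each window is free of alarms with probability greater than $\frac1{12}$. So with probability at least $\frac1{12}$, infinitely many windows are free of alarms.

Consider such a window. Let $n_x$ be the number of times $x$ is played in it, and $o_x$ the number of times $x$ was played before it. Since $\sum_xn_x\ge\Lambda\sum_xo_x$, some $x$ has $n_x\ge1$ and $n_x\ge\Lambda o_x$. This $x$ is not an alarm. At the end of the window, the average of $y^t$ over the stages in which $x$ was played is $(1-z)y+zy'$ with
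$$z\ge\frac{n_x}{n_x+o_x}\ge\alpha .$$
Because $\widetilde X$ is finite, one $x$ has this property in infinitely many windows. By (1) and (6), $Y_x$ contains a point $(1-z)y+zy'$ with $z\in[\alpha,1]$. It also contains $y$. This contradicts Definition 3 and proves the claim.

**Step 3: Counting memory states.**

Let $\mathbb P$ be the distribution of the play when nature follows $\mathbf w$ and then uses $y$ forever. By Step 1 there is $t_1\ge\max\{t_0,1/\Lambda\}$ such that
$$\mathbb P(\text{an alarm is played after stage }t_1)\le\tfrac1{12}.$$

For $t\ge t_1$, call a memory state *$t$-alert* if the automaton, started there and facing independent draws from $y'$, plays an alarm within $\lceil\Lambda t\rceil$ stages with probability at least $\frac12$. By $(*)$ and Markov's inequality,
$$\mathbb P(q^{t+1}\text{ is not $t$-alert})\le\tfrac16 .$$

Fix $T$ and put $N=\lfloor c_*\ln T\rfloor$. Let $D$ be the set of memory states $q\le N$ from which an alarm is eventually played with positive probability under $y'$. Run the automaton against independent draws from $y$, and send it to $\partial$ as soon as it plays an alarm or leaves $D$. This defines a transition matrix $P$ on $D\cup\{\partial\}$. Define $P'$ likewise with $y'$. Each transition probability is a linear function of nature's distribution with nonnegative coefficients. Hence $\Gamma^{-1}P\le P'\le\Gamma P$, and Lemma 1 applies.

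If $q\in D$ is $t$-alert, the $P'$-chain started at $q$ is absorbed by time $\lceil\Lambda t\rceil$ with probability at least $\frac12$. Thus $g(q)\le\lceil\Lambda t\rceil+\frac12g(q)$, which gives $g(q)\le4\Lambda t$.

Start the $P$-chain at $q^{t_1+1}$, or at $\partial$ if this state is not in $D$. For $t_1<t<T$ consider the event
$$\{Q_T\le N\}\cap\{\text{no alarm is played after stage }t_1\}\cap\{q^{t+1}\text{ is $t$-alert}\}.$$
Its probability is at least $\mathbb P(Q_T\le N)-\frac14$. On this event the states $q^{t_1+1},\dots,q^{t+1}$ almost surely belong to $D$. Indeed, they are at most $N$, and each of them leads to the alert state $q^{t+1}$ with positive probability under $y$, and hence under $y'$. So at time $n=t-t_1$ the chain is at a state $q\in D$ with $n+g(q)/(4\Lambda)\le2t$.

Lemma 1 with $\tau=4\Lambda$ now yields
$$\Big(\mathbb P(Q_T\le N)-\frac14\Big)\sum_{t=t_1+1}^{T-1}\frac1{2t}\ \le\ N(4\Lambda+2\ln\Gamma)\ \le\ \frac{\ln T}{10}.$$
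Therefore $\mathbb P(Q_T\le N)\le\frac14+\frac15+o(1)$, which is less than $\frac12$ for large $T$. ∎

### 3.2 Proof of Theorem 1

We first construct a forecaster with finite memory, whose error is small compared with the number of stages (Steps 1 and 2). This error may be large compared with the number of times a rare forecast is made. A scheduler therefore decides which forecasts are followed (Steps 3 and 4). Step 5 shows that the resulting automaton is regret-free.

Here and in Appendix A, $O(1)$ denotes an almost surely finite random bound that does not depend on time.

**Step 1: Preparations.**

Assume that $\varepsilon\le1$ and put $\eta=\varepsilon/4$. Choose $\mu_1,\dots,\mu_L\in\mathcal M$ such that every footprint is within $\eta$ of one of them. The elements of $[L]=\{1,\dots,L\}$ are called *labels*. Choose distinct mixed actions $x_1,\dots,x_L$ with full support such that $d(x_\ell,\mathrm R(\mu_\ell))\le\varepsilon$. They form the range of the automaton. Put $\gamma=\min_{\ell,a}x_\ell(a)$.

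After stage $t$ the DM retains the signal with probability $\gamma/x^t(a^t)$. Let $Z^t\in\mathbb R^S$ be $1/\gamma$ times the unit vector of $s^t$ if the signal is retained, and $0$ otherwise. Given the past and $x^t$, the signal $s$ is received and retained with probability $\gamma\,\mu(\omega^t)(s)$. Hence the conditional distribution of $Z^t$ depends only on $\omega^t$, and its mean is $\mu(\omega^t)$. Note also that $\|Z^t-\mu_\ell\|\le1/\gamma$.

**Step 2: A forecaster with finite memory.**

We use the strategy of Blackwell (1956), restarted in blocks of $B$ stages. At stage $t$ the forecaster draws a label $\ell^t$. Define a vector $r^t$ by
$$r^t(\ell,s,\pm)=\mathbf 1_{\{\ell^t=\ell\}}\big(\pm(Z^t(s)-\mu_\ell(s))-\eta\big).$$
Its squared Euclidean norm is at most $C_1:=2|S|(1/\gamma+\eta)^2$.

Let $\bar r$ be the sum of these vectors over the earlier stages of the current block, and let $\bar r_+$ be its positive part. For each $\mu\in\mathcal M$ some label $\ell$ satisfies $\pm(\mu(s)-\mu_\ell(s))\le\eta$ for all $s$. Since $\mathcal M$ is convex and compact, the minmax theorem provides a distribution of $\ell^t$ under which $\langle\bar r_+,r^t\rangle$ has nonpositive conditional expectation, whatever $\omega^t$ is. The forecaster uses this distribution.

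Since $\|(\bar r+r^t)_+\|_2^2\le\|\bar r_++r^t\|_2^2$, the expectation of $\|\bar r_+\|_2^2$ grows by at most $C_1$ per stage. Let $e_b$ be the value of $\|\bar r_+\|_2/B$ at the end of block $b$. Then $e_b\le\sqrt{C_1}$, and conditionally on everything that precedes the block,
$$\mathbb E[e_b^2]\le C_1/B.\tag{7}$$
If $\nu_{b,\ell}$ is the fraction of the stages of block $b$ in which $\ell^t=\ell$, then
$$\Big\|\sum_{t\in\text{block }b:\ \ell^t=\ell}(Z^t-\mu_\ell)\Big\|\le B(\eta\,\nu_{b,\ell}+e_b).\tag{8}$$
The forecaster needs only the pairs $(\ell^t,Z^t)$ of the current block, and these take finitely many values.

**Step 3: The scheduler.**

A *scheduler* is a machine with states in $\{1,2,\dots\}$ and time-independent random transitions, which reads labels $\xi_1,\xi_2,\dots$. Before it reads $\xi_b$, its state determines a set $J_b\subseteq[L]$ of *admitted* labels and a *default* label $d_b$. Define the *admissions*, *hits* and *misses* of $\ell$ by
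$$\rho_\ell(n)=\sum_{b\le n}\mathbf 1_{\{\ell\in J_b\}},\qquad H_\ell(n)=\sum_{b\le n}\mathbf 1_{\{\ell\in J_b,\ \xi_b=\ell\}},\qquad M_\ell(n)=\sum_{b\le n}\mathbf 1_{\{d_b=\ell,\ \xi_b\notin J_b\}}.$$

**Claim 1.** *For every $L$ and every $\kappa\in(0,1)$ there are a scheduler and constants $C_2,C_3$ such that, for every fixed input sequence, almost surely,*
$$\rho_\ell(n)\le C_2H_\ell(n)+O(1)\quad\text{and}\quad M_\ell(n)\le\kappa H_\ell(n)+O(1)\qquad\text{for all }\ell.\tag{9}$$
*Moreover, the largest state used in the first $n$ steps is at most $C_3\ln n$ in expectation for all $n\ge2$, and almost surely for all large $n$.*

The claim is proved in Appendix A.

**Step 4: The automaton.**

Apply Claim 1 with $\kappa=\eta\gamma/4$. Then choose $B$ so large that $\theta:=\sqrt{C_1/B}\le\eta/(4C_2)$. This is possible because $C_2$ does not depend on $B$.

The scheduler makes one step per block. At a stage $t$ of block $b$, the DM plays $x_{\ell^t}$ if $\ell^t\in J_b$, and $x_{d_b}$ otherwise. At the end of the block she draws $\xi_b$ from $(\nu_{b,\ell})_{\ell}$ and passes it to the scheduler.

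Think of all the scheduler's random numbers as drawn in advance. By Step 1, the distribution of $(\ell^t,Z^t)_t$ given these numbers does not depend on them. Hence the sequence $(\xi_b)$ is independent of them, and Claim 1 applies conditionally on $(\xi_b)$.

The memory of the automaton consists of the scheduler's state and a component that takes finitely many values. The two bounds on $Q_T$ therefore follow from Claim 1.

**Step 5: The automaton is internal $\varepsilon$-regret-free w.r.t. $\mathrm R$.**

Fix $\ell$ and define
$$N(n)=\sum_{b\le n}\mathbf 1_{\{\ell\in J_b\}}\nu_{b,\ell},\qquad N'(n)=\sum_{b\le n}\mathbf 1_{\{d_b=\ell\}}\sum_{k\notin J_b}\nu_{b,k},\qquad E(n)=\sum_{b\le n}\mathbf 1_{\{\ell\in J_b\}}e_b .$$
In the first $n$ blocks, $x_\ell$ is played $BN(n)$ times as an admitted forecast and $BN'(n)$ times as the default. By the choice of $\xi_b$, by (7), and by Lemma 2(b),
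$$H_\ell\le2N+O(1),\qquad N'\le2M_\ell+O(1),\qquad E\le2\theta\rho_\ell+O(1).$$
Together with (9), these give $E\le\eta N+O(1)$ and $N'/\gamma\le\eta N+O(1)$.

Let $n$ be the number of blocks completed by stage $T$. By (8),
$$\Big\|\sum_{t\in I_{x_\ell}^T}(Z^t-\mu_\ell)\Big\|\le B\Big(\eta N(n)+E(n)+\frac{N'(n)}\gamma\Big)+\frac B\gamma\le3\eta\,|I_{x_\ell}^T|+O(1).$$
Suppose that $x_\ell$ is played infinitely often. By Lemma 2(b), $\sum_{t\in I^T_{x_\ell}}(Z^t-\mu(\omega^t))=o(|I^T_{x_\ell}|)$. Therefore
$$\limsup_{T\to\infty}\|\mu(\widehat\omega_{x_\ell}^T)-\mu_\ell\|\le3\eta<\varepsilon .$$
Since $d(x_\ell,\mathrm R(\mu_\ell))\le\varepsilon$, the mixed action $x_\ell$ is $\varepsilon$-optimal against $\mu(\widehat\omega^T_{x_\ell})$ for all large $T$. ∎

### 3.3 Proof of Corollary 1

The upper bound is Theorem 1, so it suffices to find a conflict. Put $X(y)=\mathrm R(\mu(y))$ in case (a) and $X(y)=\operatorname{argmax}_xu(x,y)$ in case (b).

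There are $y_0,y_1$ with $X(y_0)\cap X(y_1)=\emptyset$. In case (a) this is assumed. In case (b) we have $v(y)=\max_au(a,y)$. On a dense subset of $Y$ all maximizing actions have the same payoff vector $u(a,\cdot)$. This vector cannot be the same throughout that subset, since no action is optimal in all states. Take for $y_0,y_1$ two points of the subset at which it differs.

Next, there is $r\in(0,1)$ such that, for $\varepsilon\le r$, no $Y_x$ contains both a point within $r$ of $y_0$ and a point within $r$ of $y_1$. Otherwise, a limit point of the corresponding mixed actions as $r\to0$ would lie in $X(y_0)\cap X(y_1)$. Here we use the closed graph in case (a) and continuity in case (b).

Choose $y$ and $y'$ with full support, within $r/2$ of $y_0$ and $y_1$ respectively. Then $(y,y',1-r/2)$ is a conflict. ∎

### 3.4 Proof of Proposition 1

By the uniform continuity of $w$, there is $\varepsilon'\in(0,1]$ such that $v(y)-u(x,y)\le\varepsilon$ whenever $x$ is $\varepsilon'$-optimal against $\mu(y)$ w.r.t. $\mathrm R^{WC}$. Use Steps 1 and 2 of Section 3.2 with $\mathrm R^{WC}$ and $\varepsilon'$, and always play $x_{\ell^t}$.

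Let the blocks of phase $j=1,2,\dots$ have length $j$. Phases $1,\dots,j$ use a finite number $m_j$ of memory states. Choose an integer $t_j\ge1$ with $\phi(t_j)\ge m_{j+1}$, and let phase $j$ end after each block with probability $2^{-j}/t_j$. Almost surely every phase ends, and by the Borel–Cantelli lemma phase $j$ lasts more than $t_j$ stages for all large $j$. This gives $Q_T\le\phi(T)$ for all large $T$.

Let $B_b$ be the length of block $b$ and $T_b$ its last stage. By (7), $B_be_b$ has conditional mean at most $\sqrt{C_1B_b}=o(B_b)$ and conditional variance at most $C_1B_b$. Since $\sum_bB_b/T_b^2\le\sum_tt^{-2}$, the strong law for martingales gives $\sum_{b\le n}B_be_b=o(T_n)$. Also $B_{n+1}=o(T_n)$. By (8) and Lemma 2(b),
$$|I_{x_\ell}^T|\cdot\|\mu(\widehat\omega_{x_\ell}^T)-\mu_\ell\|\le\tfrac{\varepsilon'}4|I^T_{x_\ell}|+o(T).$$
Thus $x_\ell$ is eventually $\varepsilon'$-optimal along every sequence of stages on which $|I_{x_\ell}^T|/T$ is bounded away from $0$. This implies (2). ∎

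## References

[1] Blackwell, D. (1956) "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, **6**, 1–8.

[2] Cover, T.M. (1969) "Hypothesis Testing with Finite Statistics," *Annals of Mathematical Statistics*, **40**, 828–835.

[3] Foster, D.P. and R.V. Vohra (1997) "Calibrated Learning and Correlated Equilibrium," *Games and Economic Behavior*, **21**, 40–55.

[4] Hannan, J. (1957) "Approximation to Bayes Risk in Repeated Play," *Contributions to the Theory of Games*, **3**, 97–139.

[5] Hansen, K.A., R. Ibsen-Jensen and M. Koucký (2016) "The Big Match in Small Space," arXiv:1604.07634.

[6] Hansen, K.A., R. Ibsen-Jensen and A. Neyman (2025) "Stochastic Games with Limited Public Memory," arXiv:2505.02623.

[7] Hart, S. and A. Mas-Colell (2000) "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, **68**, 1127–1150.

[8] Hellman, M.E. and T.M. Cover (1970) "Learning with Finite Memory," *Annals of Mathematical Statistics*, **41**, 765–782.

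[9] Kohlberg, E. (1974) "Repeated Games with Absorbing States," *Annals of Statistics*, **2**, 724–738.

[10] Lehrer, E. and E. Solan (2009) "Approachability with Bounded Memory," *Games and Economic Behavior*, **66**, 995–1004.

[11] Lehrer, E. and E. Solan (2014) "A General Internal Regret-Free Strategy," version of August 14, 2014.

[12] Leighton, F.T. and R.L. Rivest (1986) "Estimating a Probability Using Finite Memory," *IEEE Transactions on Information Theory*, **32**, 733–742.

[13] Morris, R. (1978) "Counting Large Numbers of Events in Small Registers," *Communications of the ACM*, **21**, 840–842.

[14] Perchet, V. (2009) "Calibration and Internal No-Regret with Random Signals," *ALT 2009*, 68–82.

[15] Perchet, V. (2011) "Internal Regret with Partial Monitoring: Calibration-Based Optimal Algorithms," *Journal of Machine Learning Research*, **12**, 1893–1921.

[16] Rustichini, A. (1999) "Minimizing Regret: The General Case," *Games and Economic Behavior*, **29**, 224–243.

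[17] Tutte, W.T. (1948) "The Dissection of Equilateral Triangles into Equilateral Triangles," *Proceedings of the Cambridge Philosophical Society*, **44**, 463–482.

# Appendices

## A The Scheduler

We prove Claim 1. One label at a time, the candidate, climbs a counter, and the probability that it is tried doubles at each rung. Its hits at the top of the counter are called deposits. Deposits pay, through lotteries, for long periods of admission and for terms as the default.

**Step 1: The construction.**

Put $m=\lceil48L^2/\kappa\rceil$ and $\beta=\kappa/(288L^3)$. The scheduler runs in phases, indexed by $K=4,8,16,\dots$. In phase $K$ put
$$U=K^4,\qquad V=mK^4,\qquad W=mK^6 .$$
Besides $K$, the state records:

- a *candidate* $c\in[L]$ and a *height* $h\in\{0,\dots,K\}$;
- a set $\mathcal O$ of *open* labels and a set of *trusted* labels;
- a *sponsor* in $[L]$ and a *payer* $p\in[L]\cup\{*\}$;
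- the outcome of the coin in rule 1 below.

A phase begins with $c=1$, $h=0$, $p=*$, and no open or trusted labels. The sponsor of the first phase is label $1$. Each step follows these rules.

1. With probability $2^{h-K}$ the candidate is *tried*. The admitted set is $\mathcal O\cup\{c\}$ if it is tried, and $\mathcal O$ otherwise. The default is $p$ if $p\ne*$, and the sponsor otherwise.
2. The input $\xi$ is read. If $\xi=c$ and $h=K$, the label $c$ makes a *deposit*. If $\xi=c$ and $h<K$, the height increases by $1$.
3. With probability $\beta$, $h$ is replaced by $\max\{h-1,0\}$. Then, with probability $\beta/K$, the height is set to $0$ and $c$ is redrawn uniformly from $[L]$.
4. A deposit by a label $\ell$ receives at most one of the following *marks*.
   - *Open*, with probability $1/U$. If $\ell$ is trusted, it joins $\mathcal O$. Otherwise $p:=*$.
   - *Elect*, with probability $1/V$. The set $\mathcal O$ is emptied. If $\ell$ is trusted, then $p:=\ell$. Otherwise $p:=*$.
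   - *Trust*, with probability $1/W$. The label $\ell$ becomes trusted.
   - *End*, with probability $2^{-K/2}$. Phase $2K$ begins, with $\ell$ as its sponsor.

A candidate at height $K$ is surely tried, so every deposit is a hit.

For a set $I$ of steps, let $\operatorname{occ}_\ell(I)$ be the number of $b\in I$ with $\xi_b=\ell$. Let $\operatorname{dep}_\ell(I)$ be the number of deposits that $\ell$ makes in $I$, and put $\operatorname{dep}(I)=\sum_\ell\operatorname{dep}_\ell(I)$.

In Steps 2 and 3 we condition on the history before phase $K$, and we prolong the phase forever by ignoring the effect of end marks. The actual phase is an initial segment of the prolonged one.

**Step 2: Frequent labels make deposits.**

Fix $\ell$. Let $\chi_b$, $\iota_b$ and $\delta_b$ indicate, respectively, that $\xi_b=\ell$, that $\ell$ is the candidate at the start of step $b$, and that $\ell$ makes a deposit at step $b$. Let $h_b$ be the height at the start of step $b$, and let $\mathbb E_b$ denote conditional expectation just before rule 1 of that step. Put
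$$f_b=\sum_{i\ge0}(1-\beta/K)^i\chi_{b+i},\qquad\Phi_b=(\iota_b-1/L)f_b+\iota_bh_b .$$
The numbers $f_b$ are not random, because the input is fixed. Also $|\Phi_b|\le2K/\beta$.

We have $f_b=\chi_b+(1-\beta/K)f_{b+1}$, and rules 2 and 3 give
$$\mathbb E_b[\iota_{b+1}-1/L]=(1-\beta/K)(\iota_b-1/L),\qquad \mathbb E_b[\iota_{b+1}h_{b+1}]\ge\iota_bh_b+\iota_b\chi_b-\delta_b-2\beta .$$
It follows that
$$\mathbb E_b[\Phi_{b+1}]-\Phi_b\ge\chi_b/L-\delta_b-2\beta .$$
Summing over an interval $I$ of steps,
$$\frac{\operatorname{occ}_\ell(I)}L\le\operatorname{dep}_\ell(I)+2\beta|I|+\frac{4K}\beta+\sum_{b\in I}\big(\mathbb E_b[\Phi_{b+1}]-\Phi_{b+1}\big).\tag{10}$$

The last sum consists of martingale differences bounded by $4K/\beta$. Adding (10) over $\ell$ and using the strong law, we see that the lower frequency of deposits is almost surely at least $1/L-2L\beta>0$. Hence an end mark appears, and every actual phase is almost surely finite.

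By the Azuma–Hoeffding inequality, the last sum in (10) exceeds $\beta|I|+U/(2L)$ with probability at most $\exp(-\beta^3K^2/(16L))$. For large $K$ we have $4K/\beta\le U/(2L)$. Thus, except with probability $L4^K\exp(-\beta^3K^2/(16L))$, the following holds.

**(E1)** For every label $\ell$ and every interval $I$ within the first $2^K$ steps of the phase,
$$\operatorname{occ}_\ell(I)\le L\operatorname{dep}_\ell(I)+3L\beta|I|+U.$$

If $I$ is a disjoint union of at most $r$ such intervals, (E1) implies
$$\operatorname{occ}_\ell(I)\le L\operatorname{dep}_\ell(I)+3L\beta|I|+rU.\tag{11}$$
Adding over $\ell$ and using $3L^2\beta\le\frac12$, we get
$$|I|\le2L(\operatorname{dep}(I)+rU).\tag{12}$$

**Step 3: Good phases.**

Consider the following families of deposits, where $\mathcal O$ and $p$ are read before the mark is drawn:

- the deposits of a given label;
- the deposits made while a given label is open;
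- the deposits made while $p$ has a given value;
- for given $k$ and $\ell$, the deposits of $k$ made while $p=\ell$ and $k\notin\mathcal O$.

By Lemma 2(a), the following holds except with probability $O(L^2e^{-K})$.

**(E2)** Take any of these families, and either the open mark or the elect mark, whose probability we denote by $\pi$. If at some time the family has $n$ members, of which $n'$ carry the mark, then $n'\le2\pi n+K$ and $n\le2(n'+K)/\pi$.

The next property fails with probability at most $L/K+(L+1)e^{-K}+LK^{12}2^{-K/2}$.

**(E3)** No label has a trust mark among its first $KV$ deposits, or an end mark among its first $K^{12}$ deposits. No label makes $KW$ deposits without receiving a trust mark. One of the first $K2^{K/2}$ deposits of the phase has an end mark.

Call a phase *good* if (E1)–(E3) hold. The failure probabilities are summable over $K=4,8,16,\dots$, so almost surely all but finitely many phases are good. Finitely many phases contribute only $O(1)$ to (9). We may therefore assume that $K$ is large and that phases $K$ and $K/2$ are good.

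By (12), the first $2^{3K/4}$ steps of the prolonged phase contain at least $K2^{K/2}$ deposits. So the actual phase lasts at most $2^{3K/4}$ steps, and (11) and (12) apply throughout it. If $K_b$ denotes the phase of step $b$, it also follows that
$$\sum_b2^{-K_b}<\infty\quad\text{almost surely.}\tag{13}$$

**Step 4: Admissions.**

A label $\ell$ is admitted either because it is tried or because it is open.

We count the trials over the whole play. The conditional probability that $\ell$ is tried at step $b$ is $\psi_b=\iota_b2^{h_b-K_b}$. Rule 2 multiplies this number by at most $1+\chi_b$. Rule 3 halves it with probability $\beta$, unless the height is $0$. At height $0$, after a redraw, and after a change of phase, it is at most $2^{-K_b}$. Hence
$$\mathbb E_b[\psi_{b+1}]\le(1-\beta/2)\psi_b+\psi_b\chi_b+2^{-K_b}.$$
Put $\Psi_n=\sum_{b\le n}\psi_b$ and $\Psi'_n=\sum_{b\le n}\psi_b\chi_b$. By Lemma 2(b) and (13),
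$$\Psi_n\le(1+\beta/4)\big((1-\beta/2)\Psi_n+\Psi'_n\big)+O(1),$$
so $\Psi_n\le(5/\beta)\Psi_n'+O(1)$. By Lemma 2(b) again, the number of trials of $\ell$ is at most $2\Psi_n+O(1)$, and $\Psi'_n\le2H_\ell(n)+O(1)$. Thus $\ell$ is tried at most $(20/\beta)H_\ell(n)+O(1)$ times.

For the rest of this step and in Step 5, fix a moment in phase $K$, and count only the steps of this phase up to that moment. Let $n_\ell$ be the number of deposits of $\ell$. Let $n_{\rm op}$ and $n_{\rm el}$ be the numbers of open and elect marks among them.

If $\ell$ is not yet trusted, it has been neither open nor the payer, and there is nothing to count. If it is trusted, then $n_\ell\ge KV$ by (E3), and (E2) gives
$$n_{\rm op}+K\le4n_\ell/U,\qquad n_{\rm el}+K\le4n_\ell/V.\tag{14}$$

Let $I$ be the set of steps at which $\ell$ is open. It is a union of at most $n_{\rm op}$ intervals. Each contains at most one elect mark, since such a mark empties $\mathcal O$. By (E2) and (14),
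$$\operatorname{dep}(I)\le2V(n_{\rm op}+K)\le8m\,n_\ell .$$
By (12), $|I|\le2L(8m+4)n_\ell\le24Lm\,n_\ell$. Deposits are hits, so adding over the phases proves the first inequality in (9), with $C_2=20/\beta+24Lm$.

**Step 5: Misses.**

Cut the phase into *terms*, by starting a new term after each step at which rule 4 assigns a value to $p$. During a term the payer is constant and $\mathcal O$ can only grow. A term contains at most one elect mark.

Let $\ell$ be trusted, and let $I$ now be the set of steps at which $p=\ell$. It consists of at most $n_{\rm el}$ terms. By (E2), (14) and (12),
$$\operatorname{dep}(I)\le2V(n_{\rm el}+K)\le8n_\ell,\qquad|I|\le2L(8+4/m)n_\ell\le24L\,n_\ell .$$

For $k\in[L]$, let $I_k\subseteq I$ be the set of steps at which $k\notin\mathcal O$. It meets each term in an initial segment. This segment contains at most one open mark of $k$, because such a mark either opens $k$ or ends the term. By (E2) and (14),
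$$\operatorname{dep}_k(I_k)\le2U(n_{\rm el}+K)\le8n_\ell/m .$$
At a miss the input is not open. By (11), the number of misses in $I$ is therefore at most
$$\sum_{k}\operatorname{occ}_k(I_k)\le L\Big(\frac{8L}m+72L^2\beta+\frac4m\Big)n_\ell\le\frac\kappa2\,n_\ell .$$

It remains to treat the set $I_*$ of steps at which $p=*$, where the default is the sponsor. Except for the first term of the phase, each term in $I_*$ follows a deposit by an untrusted label. By (E3) there are at most $r=1+LKW$ such terms. By (E2) and (12),
$$|I_*|\le2L\big(2V(r+K)+rU\big)\le C_4K^{11},$$
where $C_4$ depends only on $L$ and $\kappa$. By (E3) for phase $K/2$, the sponsor made at least $(K/2)^{12}$ deposits in that phase. For large $K$, then, $|I_*|$ is at most $\kappa/2$ times the number of those deposits.

Each deposit is thus charged at most $\kappa/2$ in its own phase and at most $\kappa/2$ in the next one. This proves the second inequality in (9).

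**Step 6: Memory.**

Phase $K$ has at most $C_5K$ states, where $C_5$ depends only on $L$. Number the states phase by phase. Then the states used in the first $n$ steps are at most $2C_5K_n$.

Phase $K$ ends within $n$ steps of its start with probability at most $n2^{-K/2}$. Hence $\mathbb P(K_n\ge2K)\le2^{-K/4}$ whenever $K\ge4\log_2n$. This gives $\mathbb E[K_n]\le8\log_2n+C_6$ for an absolute constant $C_6$.

By the same estimate and the Borel–Cantelli lemma, almost surely phase $K$ lasts more than $2^{K/4}$ steps for all large $K$. Therefore $K_n\le8\log_2n$ for all large $n$. This completes the proof of Claim 1. ∎

## B Two Martingale Estimates

The following facts are standard.

**Lemma 2.** *Let $(\mathcal F_b)$ be a filtration, and let $X_b$ be $\mathcal F_{b+1}$-measurable with values in $[0,1]$. Put $S_n=\sum_{b\le n}X_b$ and $\bar S_n=\sum_{b\le n}\mathbb E[X_b\mid\mathcal F_b]$.*

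*(a) For every $K>0$, with probability at least $1-2e^{-K}$, for all $n$,*
$$S_n\le2\bar S_n+K\quad\text{and}\quad\bar S_n\le2(S_n+K).$$

*(b) For every $\delta>0$, almost surely, $\sup_n\big(|S_n-\bar S_n|-\delta\bar S_n\big)<\infty$.*

By scaling, part (b) holds for all uniformly bounded nonnegative variables.

*Proof.* For every real $\lambda$, convexity gives $e^{\lambda X_b}\le1+(e^\lambda-1)X_b$. Hence
$$\exp\big(\lambda S_n-(e^\lambda-1)\bar S_n\big)$$
is a nonnegative supermartingale that starts at $1$. It ever exceeds $e^K$ with probability at most $e^{-K}$. Taking $\lambda=\pm1$ gives (a), because $e-1\le2$ and $1-1/e\ge\frac12$.

The supermartingale is also almost surely bounded. Taking one positive and one negative $\lambda$ with $|(e^\lambda-1)/\lambda-1|\le\delta$ gives (b). ∎
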